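\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{On the Parisi-Toulouse projections as strict bounds\\
in the spin glass phase of the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Parisi-Toulouse hypotheses obtain the spin glass phase of the
Sherrington-Kirkpatrick model by projecting the replica symmetric solution
from the Almeida-Thouless line. We prove that, at every point of positive
temperature below the line, the projected values are strict one-sided bounds.
The true self-overlap is smaller than its projection, while the entropy, the
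breakpoint, the energy and the free energy are larger. In nonzero field the
magnetization and the minimal overlap are also larger. For these two
quantities we prove upper bounds that depend on the field alone, obtained by
replacing the hyperbolic tangent with the error function in the equations of
the line. The magnetization is therefore confined to an explicit
temperature-independent band, and the error of the projected free energy is
bounded down to zero temperature. The proofs take as input Lopatto's recent
theorems on the phase boundary and on the support of the Parisi measure.
\end{abstract}

The Parisi solution of the Sherrington-Kirkpatrick (SK) model is exact
\cite{Parisi,Guerra,Tal}, but it is implicit. To obtain the magnetization or
the entropy at one point of the glassy phase, one has to find a whole function
$q(x)$, coupled to a nonlinear diffusion equation. On the boundary of the
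phase, the Almeida-Thouless (AT) line \cite{AT}, the same quantities are given
by a few Gaussian integrals. It is natural to ask how much the boundary
determines about the interior.

Parisi and Toulouse (PaT) proposed that it determines everything: the
magnetization would be constant at fixed field, and the entropy and the
self-overlap would be constant at fixed temperature \cite{PAT}. Scaling laws
for $q(x)$ were added in Ref.~\cite{VTG}. It was soon argued that these rules
cannot all be exact \cite{VTG,TGLV,Tem}. Crisanti, Rizzo and Temesv\'ari
\cite{CRT} tested them one at a time, by expanding to high order around the
critical point and resumming with the methods of Ref.~\cite{CR}. Each rule was
found to be violated, and each violation was found to be very small. As the
series are apparently divergent, this approach does not determine rigorously
the sign or the size of the errors inside the phase.

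Much is now known rigorously about the form of the solution. Lopatto proved
that replica symmetry holds up to the AT line \cite{LopAT}, and that below it
the Parisi measure is supported on an interval \cite{Lop0,LopH}. He also
bounded the breakpoint from above. Chen \cite{Chen} showed that
$T^2<1-q_{EA}<2T^2$ in zero field. Pei \cite{Pei} established the $H^{10/3}$
term of the free energy as $H\to0$ at fixed $0<T<1$, with a coefficient
expressed through the zero-field Parisi measure. These results do not compare
the solution with its projection from the line.

In this work we make that comparison in the whole phase. The PaT projection
formulas turn out to be strict inequalities, each with a fixed sign. For the
quantities that should depend on the field alone we also prove bounds in the
opposite direction, which explain why the approximation is so good. No
expansion is used. We first recall the hypotheses and the Parisi equations,
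then state the results and discuss them rule by rule, and finally give the
proofs.

\medskip

The Hamiltonian is
$-N^{-1/2}\sum_{i<j}J_{ij}\sigma_i\sigma_j-H\sum_i\sigma_i$, with Ising spins
and independent standard Gaussian couplings. Let $f(T,H)$ be the limiting free
energy per spin, and put $S=-\partial_Tf$, $M=-\partial_Hf$, $E=f+TS$,
$\beta=1/T$ and $h=\beta H$. We write $\av{\cdot}_{h,t}$ for the average over a
Gaussian variable $y$ of mean $h$ and variance $t$, and
\[
c(y)=\cosh^{-2}y,\qquad s(y)=\log(2\cosh y)-y\tanh y .
\]
For $H>0$ the replica symmetric (RS) solution is
\begin{equation}
q_{SK}=\av{\tanh^2y},\qquad M_{SK}=\av{\tanh y},\qquad
S_{SK}=\av{s}-\frac{\beta^2}{4}(1-q_{SK})^2,
\label{RS}
\end{equation}
where $\av{\cdot}=\av{\cdot}_{h,\beta^2q_{SK}}$. By the Lata{\l}a-Guerra lemma
\cite{Book}, $\av{\tanh^2y}_{h,t}/t$ is strictly decreasing in $t$. Hence
$q_{SK}$ is unique, continuous, and strictly increasing in $H$.

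The AT line is defined by $\beta^2\av{c^2}=1$. It is the graph of a decreasing
function $H_{AT}(T)$, whose inverse we call $T_{AT}(H)$ (see Lemma~\ref{line}).
We set $T_{AT}(0)=1$. By the \emph{spin glass phase} we mean the region
$0<T<1$, $0\le H<H_{AT}(T)$.

Projected quantities carry a superscript $P$. Three of them are evaluated at
the point $(T,H_{AT}(T))$:
\begin{equation}
q^P_{EA}(T)=q_{SK},\qquad S^P(T)=S_{SK},\qquad
x_1^P(T)=2\Bigl(\frac{\av{c^2}}{\av{c^3}}-1\Bigr).
\label{projT}
\end{equation}
The last one is the breakpoint on the line given in Ref.~\cite{CRT}. Two more
are evaluated at $(T_{AT}(H),H)$:
\begin{equation}
q_0^P(H)=q_{SK},\qquad M^P(H)=M_{SK}.
\label{projH}
\end{equation}
The projected free energy and energy are
\begin{equation}
f^P(T,H)=f(T_{AT}(H),H)+\int_T^{T_{AT}(H)}S^P(T')\,dT',\qquad
E^P=f^P+TS^P .
\label{projf}
\end{equation}
On the line $f$ has its RS value, so these expressions involve RS quantities
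only. The PaT hypotheses assert that (\ref{projT})--(\ref{projf}) are the true
values throughout the phase.

\medskip

We use the Parisi equations in the variable $t=\beta^2q$. For a nondecreasing
right-continuous function $x:[0,\beta^2]\to[0,1]$, let
\begin{equation}
\partial_tu+\tfrac12\bigl(u''+x(t)u'^2\bigr)=0,\qquad
u(\beta^2,y)=\log(2\cosh y),
\label{PDE}
\end{equation}
where primes on functions denote derivatives in $y$. Put $m=u'$, $\chi=u''$ and
\[
dY_t=x(t)\,m(t,Y_t)\,dt+dW_t,\qquad Y_0=h,\qquad
\Gamma(t)=\EE\,m(t,Y_t)^2,
\]
with $W$ a Brownian motion. Inside $\EE$, functions are evaluated at $(t,Y_t)$.
We take three facts from the literature. Refs.~\cite{LopAT,Lop0,LopH} are at
present preprints.

\begin{itemize}
\item[(F1)] One has
$-\beta f=\min_x\{u(0,h)-\frac{T^2}{2}\int_0^{\beta^2}t\,x\,dt\}$
\cite{Guerra,Tal}, and the minimizer is unique \cite{ACu}. The function
$-\beta f$ is convex and differentiable in $(\beta,h)$. At the minimizer,
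$\partial_h(-\beta f)=m(0,h)$ and
$\beta\partial_\beta(-\beta f)=T^2\int_0^{\beta^2}t\,x\,dt$ \cite{Pan,ACu}.

\item[(F2)] For every $x$, the function $m$ is odd and tends to $\pm1$, and
$\chi/c$ lies between two positive constants. The ratios
$\partial_y^k\chi/\chi$ are bounded and jointly continuous. If $x$ is
approximated in $L^1$, then $m$, its $y$-derivatives and the paths of $Y$
converge uniformly. Moreover $\dot\Gamma=\EE\chi^2$ and, almost everywhere,
$\ddot\Gamma=\EE(\chi'^2-2x\chi^3)$ \cite[Lemmas 2.1 and 3.1]{LopH}.

\item[(F3)] On the AT line the minimizer is RS \cite{LopAT}. In the spin glass
phase it is not \cite{Ton}, and the support of $dx$ is then an interval
$[t_0,t_1]=[\beta^2q_0,\beta^2q_{EA}]$ with $t_0<t_1<\beta^2$. One has $t_0=0$
exactly when $H=0$. The function $x$ is continuous on $[t_0,t_1)$ and equals
$1$ from $t_1$ on, and the breakpoint $x_1=x(t_1-)$ is less than $1$
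\cite{Lop0,LopH}. On the support, $\Gamma(t)=T^2t$ \cite{ACp,JT}.
\end{itemize}

Parisi's $q(x)$ is the generalized inverse of $q\mapsto x(\beta^2q)$. For
$t\ge t_1$ we have $m=\tanh y$. Differentiating $\Gamma(t)=T^2t$ twice and
letting $t\uparrow t_1$ therefore gives
\begin{equation}
\EE\,c(Y_{t_1})=1-q_{EA},\qquad \EE\,c(Y_{t_1})^2=T^2,\qquad
x_1=2\Bigl(\frac{T^2}{\EE\,c(Y_{t_1})^3}-1\Bigr).
\label{top}
\end{equation}
We also need the familiar expression for the entropy (see e.g.\ \cite{CR}),
\begin{equation}
S=\EE\,s(Y_{t_1})-\frac{\beta^2}{4}(1-q_{EA})^2 .
\label{entropy}
\end{equation}
To derive it, put $v=u-ym$ and $I=T^2\int_0^{t_1}t\,x\,dt$. By (F1),
$S=v(0,h)-\frac32I-\frac34\beta^2(1-q_{EA}^2)$. It\^o's formula gives
$\frac{d}{dt}\EE v=-\frac12x\Gamma-\EE\chi$ and
$\frac{d}{dt}\EE\chi=-x\dot\Gamma$. Integrating over $[0,t_1]$ with (F3), we get
$v(0,h)=\EE s(Y_{t_1})+\frac12(\beta^2-t_1)+\frac32I+t_1(1-q_{EA})$, and
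(\ref{entropy}) follows.

\medskip

The upper bounds need one more definition. For $H>0$ the equations
\begin{equation}
\av{\erf^2(\lambda y)}_{H,q}=q,\qquad
\frac{4\lambda^2}{\pi}\av{e^{-2\lambda^2y^2}}_{H,q}=1
\label{erfeq}
\end{equation}
have a unique positive solution $(q,\lambda)$, again by Lemma~\ref{line}. They
are the RS and AT equations with $\tanh(\beta y)$ replaced by
$\erf(\lambda y)$. We put
\[
q_0^G(H)=q,\qquad
M^G(H)=\av{\erf(\lambda y)}_{H,q}
=\erf\Bigl(\frac{\lambda H}{\sqrt{1+2\lambda^2q}}\Bigr).
\]

\begin{theorem}\label{main}
Let $0<T<1$ and $0\le H<H_{AT}(T)$.
\begin{itemize}
\item[(i)] The projections at fixed temperature satisfy
\[
q_{EA}(T,H)<q^P_{EA}(T),\qquad S(T,H)>S^P(T),\qquad x_1(T,H)>x_1^P(T).
\]
\item[(ii)] If $H>0$, the projections at fixed field satisfy
\[
q_0^P(H)<q_0(T,H)<q_0^G(H),\qquad M^P(H)<M(T,H)<M^G(H).
\]
\item[(iii)] One has $E(T,H)>E^P(T,H)$ and
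\[
0<f(T,H)-f^P(T,H)<\int_H^{H_{AT}(T)}\bigl(M^G-M^P\bigr)\,dH' .
\]
The difference $f-f^P$ is strictly decreasing in $T$ and in $H$.
\end{itemize}
\end{theorem}

The bounds take a simple form at the two ends of the line. As in
Ref.~\cite{CRT}, let $p=(3/4)^{1/3}H^{2/3}$.

\begin{corollary}\label{limits}
The following estimates are uniform over the spin glass phase. As $H\downarrow0$,
\[
1-o(1)\le\frac{q_0}{p}\le\Bigl(\frac4\pi\Bigr)^{2/3}+o(1),
\]
and the two ratios
\[
\frac{H-M}{Hp^2},\qquad \frac{f(T,H)-f(T,0)+H^2/2}{2p^5/5}
\]
lie between $(\pi/4)^{2/3}-o(1)$ and $1+o(1)$. The estimate for $f$ also holds
at $T=0$. As $H\to\infty$,
\[
\frac{4}{\pi^2}-o(1)\le e^{H^2}(1-q_0)\le\frac{4}{3\pi}+o(1).
\]
As $T\to0$,
\[
\frac{1-q_{EA}}{T^2}\ge\frac32-o(1),\qquad
\frac{S}{T^2}\ge\frac{\pi^2}{8}-\frac{9}{16}-o(1),\qquad
x_1\ge\frac12-o(1).
\]
\end{corollary}

For the individual hypotheses these results have the following consequences.
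The numerical estimates quoted here are for orientation and enter no proof.

\begin{itemize}
\item $M(T,H)=M(H)$. The projection is too small at every point with $H>0$.
However, cooling from the line to any lower temperature raises the
magnetization by less than $M^G-M^P$. For small fields this is of order
$H^{7/3}$, with a constant independent of the temperature.

\item $q_0(T,H)=q_0(H)$. The projection is again too small for $H>0$, and the
allowed band is narrow. At $H=0.5$ it runs from $0.5951$ \cite{CRT} to about
$0.61$. At high field it fixes $1-q_0$ asymptotically within a factor $\pi/3$.

\item $q_{EA}(T,H)=q_{EA}(T)$. The projection is too large at every point. For
$H>0$ the whole Parisi measure thus lies strictly between the two RS overlaps
$q_0^P(H)$ and $q^P_{EA}(T)$. The low temperature constant $3/2$ improves the
zero-field lower bound of Ref.~\cite{Chen}. The numerical value at $H=0$ is
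$1.60$ \cite{CR}.

\item $S(T,H)=S(T)$. The projection is too small at every point. The constant
$\pi^2/8-9/16\simeq0.671$ is to be compared with the zero-field estimate $0.72$
\cite{CR}.

\item $q(x,T,H)=q(x,T)$. This fails at every $0<T<1$, and so does the stronger
law $q=q_u(x/T)$. We show after the proof of the theorem that, for $H$ close to
$H_{AT}(T)$, the increasing part of $q(x,T,H)$ lies strictly above the
increasing part of $q(x,T,0)$. In zero field, Corollary~\ref{limits} and
Lopatto's upper bound \cite{Lop0} place every limit point of $x_1$ as $T\to0$ in
$[1/2,\,2-\sqrt2]$. The numerical value is $0.548$ \cite{CR}.

\item $f(T,H)=f_1(T)+f_2(H)$. The additive function $f^P$ is a strict lower
bound. Its error grows on cooling, so it is a strict lower bound for the ground
state energy as well. The non-additive part of $f$ is $O(p^5)$ at all
temperatures, as was expected in Ref.~\cite{CRT}. Unlike the asymptotics of
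Ref.~\cite{Pei}, this estimate has explicit constants and includes $T=0$.
\end{itemize}

Theorem~\ref{main} compares an interior point with the line. We do not prove
that $M$ or $q_{EA}$ is monotone between two interior points.

The proof rests on two comparisons. At the bottom of the support the local
field is exactly Gaussian and the function $m$ is unknown. We show that its
shape lies between $\tanh$ and $\erf$, and that marginal stability turns this
ordering of shapes into an ordering of $q_0$ and of $M$. At the top of the
support $m$ is exactly $\tanh$ and the law of the field is unknown. We show that
its absolute value is less dispersed than that of a Gaussian field. In both
cases the thermodynamic inequality is obtained by following the Parisi
equations \emph{outside} the support, as far as the projected overlap.

\medskip

We start with the shape of $m$. A function on $(0,\infty)$ has \emph{type}
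$(-,+)$ if it is $\le0$ to the left and $\ge0$ to the right of some
$y_c\in[0,\infty]$. Type $(+,-)$ is defined in the same way. For even or odd
functions, type and monotonicity always refer to $y>0$. If $d$ and $\omega$ are
even, $d$ has type $(-,+)$ with $y_c<\infty$, and $\omega$ is nondecreasing, then
\begin{equation}
\av{d\,\omega}\ge\omega(y_c)\av{d}.
\label{cross}
\end{equation}

Let $m$ be a smooth odd function with $\chi=m'>0$ and $m(\infty)=1$, and put
$z=-\chi'/(2\chi)$. We call $m$ a \emph{profile} if $z'(0)=\lambda^2$ with
$\lambda>0$ and
\begin{equation}
z/y\ \text{ is nonincreasing},\qquad
\Sigma:=z^2+z'\ \text{ is nondecreasing}.
\label{profile}
\end{equation}
The rescaled function $m(ky)$ is then a profile with parameter $k\lambda$. Two
examples are $\tanh\lambda y$, with $z=\lambda\tanh\lambda y$, and
$\erf\lambda y$, with $z=\lambda^2y$. We write $\tilde m\succeq m$ if
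$\tilde m(ky)-m(y)$ has type $(-,+)$ for every $k>0$.

The use of $z$, and of the maximum principle to control it, is due to Lopatto.
The inequalities $z'\ge x\chi$, $yz'\le z$ and (\ref{zbounds}) appear in
Refs.~\cite{Lop0,LopH}, as does a bound of the kind given in
Lemma~\ref{gauss}(a). We include short proofs of the versions that we need.

\begin{lemma}\label{shape}
Let $m$ be a profile and $y>0$.
\begin{itemize}
\item[(a)] One has $\tanh\lambda y\le m\le\erf\lambda y$,
$\ m\le\lambda^{-1}\chi(0)\tanh\lambda y$ and
$\lambda\le\chi(0)\le2\lambda/\sqrt\pi$. The ratio $m/\tanh\kappa y$ is
nonincreasing for $0<\kappa\le\lambda$, and strictly decreasing for
$0<\kappa<\lambda$.
\item[(b)] One has $1/y\le\chi/m+z$, and $y\chi/m$ is decreasing.
\item[(c)] One has $\erf\succeq m\succeq\tanh$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (\ref{profile}), $z\le\lambda^2y$ and $z'\ge\lambda^2-z^2$. As $z(0)=0$,
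\begin{equation}
\lambda\tanh\lambda y\le z\le\lambda^2y .
\label{zbounds}
\end{equation}
Thus $\chi\cosh^2\lambda y$ is nonincreasing and $\chi e^{\lambda^2y^2}$ is
nondecreasing. Integrating from $0$, we see that $m/\tanh\lambda y$ is
nonincreasing and $m/\erf\lambda y$ is nondecreasing. Both ratios tend to $1$,
which gives the stated inequalities. For $\kappa<\lambda$ the ratio
$\tanh\lambda y/\tanh\kappa y$ is strictly decreasing.

(b) The function $w=m/\sqrt\chi$ satisfies $w(0)=0$ and $w''=\Sigma w\ge0$.
Hence $1/y\le w'/w=\chi/m+z$. The logarithmic derivative of $y\chi/m$ is
$1/y-2z-\chi/m\le-z$.

(c) The function $w=mz'-\chi z$ satisfies $w(0)=0$ and $w'=m\Sigma'-2zw$. Hence
$w\ge0$, which means that $m/z$ is nonincreasing. Therefore
\[
1-m^2=\int_y^\infty2m\chi\le\frac mz\int_y^\infty2z\chi=\frac{m\chi}{z}.
\]
This inequality says that $\artanh m$ is convex, so $m\succeq\tanh$.

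Next let $d=m-\erf ky$. The logarithmic derivative of $\chi e^{k^2y^2}$ is
$2y(k^2-z/y)$, which has type $(-,+)$. Hence $\{d'<0\}$ is an interval. Since
$d(0)=d(\infty)=0$, the function $d$ has type $(+,-)$.
\end{proof}

\begin{lemma}\label{parisi}
For every order parameter $x$ and every $t$, the function $m(t,\cdot)$ is a
profile. Its parameter satisfies $\lambda(t)^2\ge x(t)\chi(t,0)$, and
$\chi(t,0)$ is nondecreasing in $t$.
\end{lemma}

\begin{proof}
By (F2) it is enough to prove the non-strict inequalities for step functions
$x$. On an interval where $x$ is constant, put
\[
\mathcal D=-\partial_t-\tfrac12\partial_y^2-(xm-2z)\partial_y,\qquad
a=2z'-x\chi,
\]
and let $Q=z'-x\chi$ and $R=z-yz'$. Differentiating (\ref{PDE}) gives
$\mathcal D\chi=x\chi^2-4z^2\chi$ and $\mathcal Dz=2x\chi z$. For any $g$ we have
$\mathcal D(g')=(\mathcal Dg)'-ag'$. It follows that $\mathcal D\Sigma=-3z'Q$ and
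\begin{align*}
\mathcal DQ&=-aQ,\\
\mathcal D\Sigma'&=-4a\Sigma'+12zz'Q,\\
\mathcal DR+R'/y&=-2QR+xz'(m-y\chi)+4xy\chi z^2 .
\end{align*}
At $t=\beta^2$ we have $Q=(1-x)c\ge0$, $\Sigma'=0$ and $R=\tanh y-yc\ge0$. When
$t$ decreases through a jump of $x$, the function $Q$ increases, while $\Sigma$
and $R$ do not change.

We apply the maximum principle backward in $t$. By (F2) the three unknowns grow
at most linearly, and all coefficients other than $1/y$ are bounded. The term
$R'/y$ is a drift towards the origin, so the usual barrier $e^{-Kt}(1+y^2)$
still applies. The first equation gives $Q\ge0$ on the real line. Hence
$z'\ge0$, $z\ge0$ and $m\ge y\chi$ for $y\ge0$. The source terms in the other two
equations are then nonnegative on $y>0$. Both $\Sigma'$ and $R$ vanish at $y=0$,
so both stay nonnegative. This is (\ref{profile}).

At $y=0$ the inequality $Q\ge0$ reads $\lambda^2\ge x\chi$, and there
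$\partial_t\chi=Q\chi\ge0$. Finally, for any $x$, the value $\lambda=0$ would
force $z\equiv0$, which is impossible because $m$ is bounded.
\end{proof}

Now fix a Gaussian average $\av{\cdot}=\av{\cdot}_{h,t}$ with $h\ge0$, $t>0$, and
put $\kappa=h/t$. The even part of its density is
$\rho_{h,t}\propto e^{-y^2/2t}\cosh\kappa y$, and
\begin{equation}
\av{g}=\av{g\tanh\kappa y}\qquad\text{for odd }g .
\label{odd}
\end{equation}
Applied to derivatives, this shows that the average of an even increasing
function increases with $h$. If $n$ is a profile, and $g$ is a profile or
$g(y)=y$, an integration by parts gives Picone's identity
\begin{equation}
\av{n'^2}-\av{V_g\,n^2}=\av{(n'-ng'/g)^2}\ge0,\qquad
V_g=-\frac{(\rho_{h,t}\,g')'}{\rho_{h,t}\,g}.
\label{picone}
\end{equation}
For $g(y)=y$ and $n=m$ it reads
\begin{equation}
\av{m^2}-t\av{\chi^2}
=t\,\Bigl\langle\frac{m^2}{y^2}
\Bigl[\kappa y\tanh\kappa y-\Bigl(1-\frac{y\chi}{m}\Bigr)^2\Bigr]\Bigr\rangle .
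\label{hardy}
\end{equation}

\begin{lemma}\label{gauss}
Let $h>0$, and let $m$ be a profile with parameter $\lambda$.
\begin{itemize}
\item[(a)] If $\av{m^2}\le t\av{\chi^2}$, then $\kappa\le3\lambda/4$.
\item[(b)] If $\kappa\le\lambda$, then $V_m$ is nonincreasing.
\item[(c)] If $\kappa\le3\lambda/4$, then every profile $\hat m$ with
$\av{\hat m^2}\ge\av{m^2}$ has parameter $\hat\lambda>\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (\ref{zbounds}),
$0\le1-y\chi/m\le1-\chi/\chi(0)\le1-e^{-\lambda^2y^2}$. In view of (\ref{hardy})
it suffices to check that, for $v>0$,
\[
(1-e^{-v^2})^2<\frac{9v^2}{16+3v^2}\le\frac{3v}{4}\tanh\frac{3v}{4}.
\]
The second inequality is $r\coth r\le1+r^2/3$ at $r=3v/4$. With $w=v^2/2$, the
first is $(w+w\coth w)^2>(32w+12w^2)/9$. Since $\sinh w\le we^{w^2/6}$,
\[
(w\coth w)^2=w^2+\frac{w^2}{\sinh^2w}\ge1+\frac{2w^2}{3}
\ge\Bigl(\frac{8+3w}{9}\Bigr)^2 .
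\]
Hence $(w+w\coth w)^2\ge1+16w/9+7w^2/3$. This exceeds the required bound by
$1-16w/9+w^2>0$.

(b) Put $b=\kappa\tanh\kappa y$ and $A=2z+y/t-b$, so that $V_m=\chi A/m$. By
(\ref{zbounds}), $0\le b\le z\le A$. Using $z'\le z/y$, $b\le\kappa^2y$ and
$b'=\kappa^2-b^2$, we get $A'-A/y\le b^2\le zA$. Lemma~\ref{shape}(b) now gives
\[
(\log V_m)'=-2z-\chi/m+A'/A\le-z-\chi/m+1/y\le0 .
\]

(c) By Lemma~\ref{shape}(c), $d(v)=\tanh^2(4v/3)-\erf^2v$ has type $(+,-)$. An
integration by parts gives
$\int(1-\erf^2v)\cosh v\,dv=4e^{1/4}\erf(2^{-3/2})$. Together with
$\int c(y)\cosh ry\,dy=\pi r/\sin(\pi r/2)$, this yields
\[
\int_{-\infty}^{\infty}d(v)\cosh v\,dv
=4e^{1/4}\erf(2^{-3/2})-\frac{9\pi}{16\sin(3\pi/8)}>1.96-1.92>0 .
\]
By the type of $d$, the integral stays positive when a centered Gaussian factor
is inserted. Thus $\av{d(\kappa y)}>0$. With Lemma~\ref{shape}(a),
\[
\av{\erf^2\hat\lambda y}\ge\av{\hat m^2}\ge\av{m^2}
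\ge\av{\tanh^2(4\kappa y/3)}>\av{\erf^2\kappa y}.\qedhere
\]
\end{proof}

\medskip

We can now make the comparison at fixed field. A \emph{marginal pair} at field
$H>0$ consists of a number $q>0$ and a profile $m$ such that
\[
\av{m^2}_{H,q}=q,\qquad \av{m'^2}_{H,q}=1 .
\]
Its magnetization is $\av{m}_{H,q}$.

\begin{proposition}\label{pairs}
Let $(q,m)$ and $(\tilde q,\tilde m)$ be distinct marginal pairs at the same
field, with $\tilde m\succeq m$. Then $\tilde q>q$. Suppose in addition that
$\hat m(y)=\av{\tilde m}_{y,\tilde q-q}$ is a profile and that
$\hat m\succeq m$. Then $\av{\tilde m}_{H,\tilde q}>\av{m}_{H,q}$.
\end{proposition}

\begin{proof}
Suppose that $\tilde q\le q$. Put $n(y)=m(\sqrt q\,y)$,
$\tilde n(y)=\tilde m(\sqrt{\tilde q}\,y)$ and $\eta=H/\sqrt q$, and write
$\av{\cdot}=\av{\cdot}_{\eta,1}$. Then $\av{n^2}=\av{n'^2}=q$. The function
$\tilde n^2$ is increasing, $\tilde n'^2$ is decreasing, and
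$\eta\le H/\sqrt{\tilde q}$. Hence
\begin{equation}
\av{\tilde n^2}\le\tilde q\le\av{\tilde n'^2},
\label{shift}
\end{equation}
with strict inequalities if $\tilde q<q$.

Choose $k\ge1$ so that $g(y)=\tilde n(ky)$ has $\av{g^2}=q$. This is possible
because $q<1$. By Lemma~\ref{gauss}(a,b), $V_{\tilde n}$ and $V_g$ are
nonincreasing. By Lemma~\ref{shape}(b), so is $g/\tilde n$. Identity
(\ref{picone}) and Chebyshev's inequality with weight $\tilde n^2$ give
\[
\av{g'^2}\ge\av{V_{\tilde n}\,g^2}
\ge q\,\frac{\av{V_{\tilde n}\,\tilde n^2}}{\av{\tilde n^2}}
=q\,\frac{\av{\tilde n'^2}}{\av{\tilde n^2}}\ge q .
\]
On the other hand, $g^2-n^2$ has type $(-,+)$ and zero mean. By (\ref{picone})
and (\ref{cross}),
\[
q=\av{n'^2}\ge\av{V_g\,n^2}\ge\av{V_g\,g^2}=\av{g'^2}.
\]
All these inequalities are therefore equalities. From (\ref{shift}) we get
$\tilde q=q$, and then $k=1$. Equality in (\ref{picone}) makes $n/g$ constant,
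so $n=g$. The two pairs coincide, which is a contradiction.

For the second claim, let $m_r(y)=\av{\tilde m}_{y,\tilde q-r}$ for
$q\le r\le\tilde q$. The heat equation and Jensen's inequality give, for
$r<\tilde q$,
\[
\frac{d}{dr}\av{m_r^2}_{H,r}=\av{m_r'^2}_{H,r}<\av{\tilde m'^2}_{H,\tilde q}=1 .
\]
Since $\av{m_r^2}_{H,r}=r$ at $r=\tilde q$, we obtain
$\av{\hat m^2}_{H,q}>q=\av{m^2}_{H,q}$. By Lemma~\ref{gauss}(a,c), the
parameters of both $m$ and $\hat m$ exceed $\kappa=H/q$. By
Lemma~\ref{shape}(a), the function $\omega=\tanh(\kappa y)/(m+\hat m)$ is then
positive and increasing. Now $\hat m^2-m^2$ has type $(-,+)$ and positive mean,
so (\ref{odd}) and (\ref{cross}) give
\[
\av{\tilde m}_{H,\tilde q}-\av{m}_{H,q}=\av{\hat m-m}_{H,q}
=\av{(\hat m^2-m^2)\,\omega}_{H,q}>0 .\qedhere
\]
\end{proof}

The same proposition justifies the definitions made at the beginning.

\begin{lemma}\label{line}
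Let $\phi$ be $\tanh$ or $\erf$. For each $H>0$ there is exactly one marginal
pair of the form $(q,\phi(\lambda y))$. The AT line is a smoothly parametrized
curve, and it is the graph of a decreasing bijection
$H_{AT}:(0,1)\to(0,\infty)$. For $0<T<1$ and $H>0$, the RS solution has
$\beta^2\av{c^2}>1$ exactly when $H<H_{AT}(T)$.
\end{lemma}

\begin{proof}
For $k>0$ put $n_k(y)=\phi(ky)$. The function
$\eta\mapsto\av{n_k^2-n_k'^2}_{\eta,1}$ is negative at $0$ by (\ref{hardy}), has
positive derivative for $\eta>0$, and tends to $1$. Its zero $\eta(k)$ is
therefore unique and smooth in $k$. The marginal pairs of shape $\phi$ are
exactly those given by
\begin{equation}
q=\av{n_k^2}_{\eta(k),1},\qquad \lambda=k/\sqrt q,\qquad H=\eta(k)\sqrt q .
\label{param}
\end{equation}
By Lemma~\ref{gauss}(a), $\eta\le3k/4$, so $H\to0$ as $k\to0$. As $k\to\infty$,
the bound $\av{n_k'^2}_{\eta,1}<1$ forces $\eta\to\infty$, so $q\to1$ and
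$H\to\infty$. Two profiles of the same shape are ordered by $\succeq$ in both
directions. Proposition~\ref{pairs} therefore shows that $H(k)$ is injective,
and it is an increasing bijection of $(0,\infty)$.

For $\phi=\tanh$ and $\lambda=\beta$, the marginal pairs are the points of the
AT line. There $T^2=\av{c(ky)^2}_{\eta,1}=q/k^2$ is less than $1$, tends to $1$
as $k\to0$, and tends to $0$ as $k\to\infty$. It remains to show that, at fixed
$\beta$, the RS value of $\av{c^2}$ has negative derivative in $h$ at each point
of the line. Then $\beta^2\av{c^2}-1$ has only one zero, and $T(k)$ is
injective.

Let $t=\beta^2q_{SK}$. On the line $\kappa=h/t\le3/4$. Differentiating
(\ref{RS}) and using (\ref{odd}), we find
\[
\frac{dt}{dh}=\frac{\av{c\tanh y}}{\av{c\tanh^2y}}\in(0,1].
\]
Put $B=\av{c^2\tanh y}>0$. Then $\partial_h\av{c^2}=-4B$, and Gaussian
integration by parts gives
$\partial_t\av{c^2}=-\frac2t\av{(y-h)c^2\tanh y}<2\kappa B$. The total
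derivative is negative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Before $t_0$ we have $x=0$, so $Y_{t_0}$ is Gaussian and $m$ solves the backward
heat equation. By (F1)--(F3) and Lemma~\ref{parisi}, $(q_0,m(t_0,\beta y))$ is a
marginal pair with magnetization $M$.

By (F2), the derivative of this profile is comparable to $e^{-2\beta|y|}$. It is
therefore neither an error function nor the profile $\tanh(y/T_{AT}(H))$ of the
line. Its Gaussian smoothings of variance at most $q_0$ are the functions
$m(t,\beta y)$ with $t\le t_0$, and these are profiles. Gaussian smoothings of an
error function are error functions.

By Lemma~\ref{shape}(c), both parts of Proposition~\ref{pairs} now apply twice.
The first time we compare the pair on the line with the Parisi pair. The second
time we compare the Parisi pair with the solution of (\ref{erfeq}).
\end{proof}

\medskip

We turn to the comparison at fixed temperature. It uses the total positivity of
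one-dimensional diffusions \cite{Karlin}. The transformation of the density in
part (b) below is the one used in Refs.~\cite{Lop0,LopH,Chen}.

In what follows $\phi$ is $c$ or $c^2$, and $\psi$ is a concave function such
that $\psi(\phi(y))$ is smooth and bounded, with bounded derivatives. For a
fixed time $t_*$ and $t\le t_*$, put
\[
g_1(t,y)=\EE[\phi(Y_{t_*})\mid Y_t=y],\qquad
g_2(t,y)=\EE[\psi(\phi(Y_{t_*}))\mid Y_t=y].
\]
These functions are even, have bounded continuous derivatives in $y$, and solve
$\partial_tg+\frac12g''+xmg'=0$.

\begin{lemma}\label{TP}
Let $x$ be any order parameter.
\begin{itemize}
\item[(a)] For $y>0$ one has $g_1'<0$, and $g_2(t,\cdot)$ is a concave function
of $g_1(t,\cdot)$. Equivalently, $g_2'/g_1'$ is nondecreasing.
\item[(b)] If $x=1$ on $[t,\beta^2]$, with $t>0$ and $h\le t$, then
$\EE(3c^3-2c^2)(Y_t)\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Differentiating the flow of the diffusion gives
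$g_1'=\EE[\phi'(Y_{t_*})\exp\int_t^{t_*}x\chi\mid Y_t=y]$. By symmetry, the paths
that hit $0$ contribute nothing. The remaining paths have positive probability
and give a negative contribution. Thus $g_1'<0$.

The other statements are non-strict inequalities, so by (F2) we may assume that
$x$ is a step function. If $x$ is constant on $[r,r+\delta)$, the Cole-Hopf
transformation gives the transition density of $|Y|$ as
\[
\sqrt{\frac{2}{\pi\delta}}\;e^{-xu(r,y)-y^2/2\delta}\,
\cosh\frac{yw}{\delta}\;e^{xu(r+\delta,w)-w^2/2\delta},\qquad y,w>0 .
\]
The kernel $\cosh(yw/\delta)$ is totally positive, because it is a power series
in $yw$ with nonnegative coefficients \cite{Karlin}. So is every composition of
these Markov kernels. The determinant of the three functions $1,\phi,\psi(\phi)$
at three ordered points has a fixed sign. By the composition formula for
determinants, the determinant of $1,g_1,g_2$ has the same sign. This proves (a).

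For (b), let $P_r$ be the even part of the density of $Y_r$. The function
$P_re^{-x(r)u}$ solves the heat equation between the jumps of $x$. At a jump it
is multiplied by a decreasing function of $|y|$. By total positivity, its ratio
to the heat solution $\rho_{h,r}$ stays nonincreasing. At time $t$ we have
$e^{u}\propto\cosh y$ and $h/t\le1$, so $P_t/\cosh^2y$ is nonincreasing. Finally,
\[
(3c^3-2c^2)\cosh^2y=3c^2-2c=(c\tanh y)'
\]
has type $(+,-)$ and zero integral, and (b) follows.
\end{proof}

From now on $x$ is the minimizer at a point of the spin glass phase. Put
$\kappa_0=h/t_0$ if $H>0$, and $\kappa_0=0$ if $H=0$. For $t\ge t_0$,
Lemmas~\ref{gauss}(a), \ref{shape}(a) and \ref{parisi} give
\begin{equation}
\kappa_0\le\tfrac34\lambda(t_0)\le\tfrac34\chi(t_0,0)\le\tfrac34\chi(t,0)
\le\frac{3}{2\sqrt\pi}\,\lambda(t)<\lambda(t).
\label{kappa0}
\end{equation}
In particular $\kappa_0\le3/4$, since $\chi(t_1,0)=1$.

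\begin{proposition}\label{disp}
Let $t_1\le t_*\le\beta^2$. There is a unique $\bar h>0$ such that
$\av{\phi}_{\bar h,t_*}=\EE\,\phi(Y_{t_*})$, and
\[
\EE\,\psi(\phi(Y_{t_*}))\ge\av{\psi(\phi)}_{\bar h,t_*}.
\]
The inequality is strict if $t_*=t_1$ and $\psi$ is strictly concave.
\end{proposition}

\begin{proof}
The idea is to replace the drift of $Y$, one instant at a time, by an increase
of the external field. For $t\in[t_0,t_*]$ put
$G_i(t,\eta)=\av{g_i(t,\cdot)}_{\eta,t}$. For $t>0$ and $\kappa=\eta/t$,
\[
\partial_tG_i=-x\av{m\,g_i'}_{\eta,t},\qquad
\partial_\eta G_i=\av{g_i'\tanh\kappa y}_{\eta,t}.
\]
By Lemma~\ref{TP}(a), $G_1$ decreases strictly to $0$ as $\eta$ runs over
$[0,\infty)$. It increases strictly in $t$, because $x>0$ after $t_0$. The
equation
\[
G_1(t,\eta(t))=G_1(t_0,h)=\EE\,\phi(Y_{t_*})
\]
therefore defines a continuous, strictly increasing function with
$\eta(t_0)=h$ and $\eta(t_*)=\bar h$. It is continuously differentiable away from
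$t_0$ and $t_1$, and
\begin{equation}
\av{(\dot\eta\tanh\kappa y-xm)\,g_1'}_{\eta,t}=0 .
\label{ode}
\end{equation}

We claim that $\kappa(t)=\eta(t)/t$ is at most
\[
\Lambda(t)=\max\bigl\{\kappa_0,\sqrt{x(t)\chi(t,0)}\bigr\}.
\]
By Lemma~\ref{parisi} and (\ref{kappa0}), $\Lambda$ is nondecreasing and
$\Lambda\le\lambda$. At any time $t>t_0$ with $\kappa\ge\Lambda$,
Lemma~\ref{shape}(a) gives, for $y>0$,
\[
xm\le\frac{x\chi(t,0)}{\lambda}\tanh\lambda y
\le\frac{x\chi(t,0)}{\Lambda}\tanh\Lambda y\le\Lambda\tanh\kappa y .
\]
By (\ref{ode}), $\dot\eta\le\Lambda$ at such times. Suppose that
$\eta(r)>r\Lambda(r)$ for some $r$. Let $r_0\in[t_0,r)$ be the last time $t<r$ at
which $\eta(t)\le t\Lambda(r)$; this inequality does hold at $t_0$. On $(r_0,r)$
we have $\dot\eta\le\Lambda(r)$, and hence $\eta(r)\le r\Lambda(r)$. This
contradiction proves the claim.

Since $\kappa\le\lambda$, the ratio $m/\tanh\kappa y$ is nonincreasing. The even
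function $d=-(\dot\eta\tanh\kappa y-xm)g_1'$ thus has type $(-,+)$, and by
(\ref{ode}) its mean is zero. By (\ref{cross}) and Lemma~\ref{TP}(a),
\[
\frac{d}{dt}G_2(t,\eta(t))=-\av{d\;g_2'/g_1'}_{\eta,t}\le0 .
\]
Integrating from $t_0$ to $t_*$ gives the inequality.

Now let $t_*=t_1$ and let $\psi$ be strictly concave. As $t\uparrow t_1$, we have
$\lambda\to1$ and $\Lambda\to\max\{\kappa_0,\sqrt{x_1}\}<1$. For $t$ close to
$t_1$, therefore, $\kappa<\lambda$ and $d$ vanishes at only one point of
$(0,\infty)$. For such $t$ the ratio $g_2'/g_1'$ is not constant, by continuity.
The derivative above is then strictly negative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Put $h_P=\beta H_{AT}(T)$ and $t_P=\beta^2q^P_{EA}(T)$.

For the self-overlap, apply Proposition~\ref{disp} with $t_*=t_1$, $\phi=c$ and
$\psi(c)=-c^2$. By (\ref{top}),
\[
\av{\tanh^2y}_{\bar h,t_1}=q_{EA},\qquad \av{c^2}_{\bar h,t_1}>T^2 .
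\]
So $q_{EA}$ is the RS overlap at the field $T\bar h$, and by Lemma~\ref{line}
this field is below $H_{AT}(T)$. As $q_{SK}$ increases strictly with the field,
$q_{EA}<q^P_{EA}$. Equivalently, $t_1<t_P$.

For the entropy, we follow the diffusion beyond $t_1$, where $x=1$ and
$m=\tanh y$. There $\ddot\Gamma=-2\,\EE(3c^3-2c^2)\le0$, by Lemma~\ref{TP}(b) and
(\ref{kappa0}). By (\ref{top}), $\ddot\Gamma(t_1+)=2(x_1-1)\EE c^3<0$. Since
$\Gamma$ is tangent to $T^2t$ at $t_1$,
\begin{equation}
\Gamma(t)<T^2t\qquad\text{for }t_1<t\le\beta^2 .
\label{beyond}
\end{equation}
Define
\[
\mathcal S(t)=\EE\,s(Y_t)-\frac{\beta^2}{4}(1-T^2t)^2 ,
\]
so that $\mathcal S(t_1)=S$ by (\ref{entropy}). From $s'=-yc$ we get
$\frac12s''+s'\tanh y=-c/2$. Hence $\dot{\mathcal S}=\frac12(\Gamma-T^2t)<0$, and
$S>\mathcal S(t_P)$.

The function $s$ is a concave function of $c$, since $ds/dc=y/(2\tanh y)$
increases with $y$. Apply Proposition~\ref{disp} with $t_*=t_P$, $\phi=c$ and
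$\psi(c)=s$. By (\ref{beyond}),
\[
\av{c}_{\bar h,t_P}=1-\Gamma(t_P)>1-q^P_{EA}=\av{c}_{h_P,t_P},
\]
so $\bar h<h_P$. As $s$ is decreasing,
$\EE s(Y_{t_P})\ge\av{s}_{\bar h,t_P}>\av{s}_{h_P,t_P}$. This says that
$\mathcal S(t_P)>S^P$.

For the breakpoint, take $t_*=t_1$, $\phi=c^2$ and $\psi(w)=-w^{3/2}$. The
proposition gives $\av{c^2}_{\bar h,t_1}=T^2$ and
$\EE c(Y_{t_1})^3<\av{c^3}_{\bar h,t_1}$. By Lemma~\ref{TP}(a) with $x\equiv0$,
there is a convex function $\Xi$ such that
$\av{c^3}_{y,t_1}=\Xi(\av{c^2}_{y,t_1})$ for all $y$. Average this identity over
a Gaussian $y$ of mean $h_P$ and variance $t_P-t_1$. Since
$\av{c^2}_{h_P,t_P}=T^2$, Jensen's inequality gives
\[
\av{c^3}_{h_P,t_P}\ge\Xi(T^2)=\av{c^3}_{\bar h,t_1}>\EE\,c(Y_{t_1})^3 .
\]
Comparing (\ref{projT}) with (\ref{top}), we obtain $x_1>x_1^P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
By (F1), $f$ is continuously differentiable. By (F3), $df=-S^PdT-M^PdH$ along
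the AT line. Integrating this relation between $(T_{AT}(H),H)$ and
$(T,H_{AT}(T))$ turns (\ref{projf}) into
\[
f^P(T,H)=f(T,H_{AT}(T))+\int_H^{H_{AT}(T)}M^P(H')\,dH' .
\]
For $H=0$ this holds by continuity. The formula also shows that $f^P$ is
additive. The two expressions for $f^P$ give
\begin{align*}
f-f^P&=\int_T^{T_{AT}(H)}\bigl[S(T',H)-S^P(T')\bigr]\,dT'\\
&=\int_H^{H_{AT}(T)}\bigl[M(T,H')-M^P(H')\bigr]\,dH' .
\end{align*}
The claims on $f$ follow from (i) and (ii). Finally,
$E-E^P=(f-f^P)+T(S-S^P)>0$.
\end{proof}

We can now justify the statement made about $q(x)$. Fix $T$ and let
$H\uparrow H_{AT}(T)$. Both $q_0$ and $q_{EA}$ lie between $q_0^P(H)$ and
$q^P_{EA}(T)$, so both tend to $q^P_{EA}(T)$. The drift of $Y$ is bounded and
vanishes before $t_0$. Hence $Y_{t_1}$ converges in law to the Gaussian of the
line, and $x_1\to x_1^P(T)$ by (\ref{top}). Theorem~\ref{main}(i) at zero field
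then shows that, for $H$ close to $H_{AT}(T)$,
\[
q_0(T,H)>q_{EA}(T,0),\qquad x_1(T,H)<x_1(T,0).
\]
On the interval where $q(x,T,H)$ is strictly increasing, $q(x,T,0)$ is therefore
strictly increasing too, and it is strictly smaller.

\medskip

It remains to evaluate the bounds at the two ends of the line.

\begin{proof}[Proof of Corollary \ref{limits}]
Consider the marginal pairs (\ref{param}), with $m(y)=\phi(\lambda y)$. Put
$\theta=1$ if $\phi=\tanh$, and $\theta=\pi/4$ if $\phi=\erf$.

As $H\to0$, the quantities $k$, $\eta$ and $q$ tend to $0$. The condition
$\av{m'^2}_{H,q}=1$ then gives $m'(0)\to1$ and $m'''(0)\to-2\theta$. Let
$\mu_j=\av{m^{(j)}}_{H,q}$. We have $\mu_1\to1$ and $\mu_3\to-2\theta$, and by
oddness $\mu_0=H\mu_1+O(H^3)$ and $\mu_2=O(H)$. The Hermite expansions
\[
\av{m^2}_{H,q}=\sum_{j\ge0}\frac{q^j\mu_j^2}{j!},\qquad
\av{m'^2}_{H,q}=\sum_{j\ge0}\frac{q^j\mu_{j+1}^2}{j!}
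\]
have remainders $O(q^n)$ after $n$ terms, because the derivatives of $m$ stay
bounded. The equations $\av{m^2}=q\av{m'^2}$ and $\av{m'^2}=1$ become
\[
\mu_0^2=\tfrac12q^2\mu_2^2+\tfrac13q^3\mu_3^2+O(q^4),\qquad
\mu_1^2=1-q\mu_2^2-\tfrac12q^2\mu_3^2+O(q^3).
\]
Hence $q\sim\theta^{-2/3}p$ and $H-\mu_0\sim\theta^{2/3}Hp^2$. With
Theorem~\ref{main}(ii), this proves the bounds on $q_0$ and $M$. The bound on $f$
follows by integrating in the field, since the integral of $Hp^2$ from $0$ is
$2p^5/5$. It is uniform in $T$, so it passes to the limit $T=0$.

As $H\to\infty$, we have $k,\eta\to\infty$ and $q\to1$. Let $\gamma$ be the
standard Gaussian density. Under $\av{\cdot}_{\eta,1}$ the variable $v=ky$ has
density
\[
k^{-1}\gamma(\eta)\,e^{\eta v/k-v^2/2k^2},\qquad \eta/k\le3/4 .
\]
Both $\phi'^2$ and $1-\phi^2$ are $O(e^{-2|v|})$. Thus
$q=\av{n_k'^2}_{\eta,1}=O(k\gamma(\eta))$, which forces $\eta/k\to0$. Dominated
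convergence now gives
\[
1\sim k\gamma(\eta)\int\phi'^2\,dv,\qquad
1-q\sim k^{-1}\gamma(\eta)\int(1-\phi^2)\,dv .
\]
The product of the two integrals is $8/3$ for $\tanh$ and $8/\pi$ for $\erf$.
Also $\eta^2-H^2=\eta^2(1-q)\to0$, so $\gamma(\eta)^2\sim e^{-H^2}/2\pi$. This
proves the high field bounds.

For $\phi=\tanh$ the same limit is $T\to0$ on the line. The integrals of $c$,
$c^2$, $c^3$ and $s$ over the real axis are $2$, $4/3$, $16/15$ and $\pi^2/6$.
The AT condition therefore gives $k^{-1}\gamma(\eta)\sim3T^2/4$, and
\[
1-q^P_{EA}\sim\frac32\,T^2,\qquad
S^P\sim\Bigl(\frac{\pi^2}{8}-\frac{9}{16}\Bigr)T^2,\qquad x_1^P\to\frac12 .
\]
Theorem~\ref{main}(i) turns these values on the line into the stated bounds, for
every field below it.
\end{proof}

\end{document}
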